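\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tid}{\Theta_{\mathrm{id}}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Non-Bayesian Restless Multi-Armed Bandit with Identical Arms:\\
Bounded Regret for Almost Every Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-Bayesian restless multi-armed bandit (RMAB), a player selects $K$ of
$N$ independent Markov chains in each slot, observes only those, and does not
know the transition probabilities. Dai, Gai, Krishnamachari and Zhao obtained
near-logarithmic regret against the optimal model-aware policy for two or three
identical two-state arms, where that policy is one of two known rules. We show
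that for identical arms no such structure is needed, and that the regret
typically need not grow at all. For every $N$, $K$, finite state space and known
reward function, we give one policy whose regret is \emph{bounded} over time for
Lebesgue-almost every transition matrix, and is at most $n^{2/3+o(1)}$ for every
matrix with positive entries. The main step is to prove that, for almost every
matrix, some exactly optimal policy makes observations that determine the
matrix. We also treat non-identical two-state channels that are known to be
positively correlated, with one sensed per slot. For almost every such instance
the regret is bounded if no channel is redundant. For almost every other
instance it is at least logarithmic, under any policy whose regret is
polynomially sublinear on all instances. We make no claim of computational
efficiency.
\end{abstract}

\section{Introduction}

The arms of a restless multi-armed bandit (RMAB)~\cite{Whittle} keep evolving
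whether or not they are played. In the version that arises in spectrum access,
the arms are Markov channels and the player sees only those that it senses. The
problem is called Bayesian when the transition matrices are known, and
non-Bayesian otherwise. A non-Bayesian policy is judged by its regret, the
expected reward that it loses in $n$ slots to the best policy that knows the
matrices. This benchmark moves between arms in response to its observations, and
in general it has no known explicit description.

Dai, Gai, Krishnamachari and Zhao~\cite{Dai} showed how to compete with this
benchmark when it is known to lie in a finite list of policies. Their
meta-policy has regret $O(G(n)\log n)$, with $G$ diverging arbitrarily slowly,
for $N=2,3$ identical two-state channels. It rests on the optimality of myopic
sensing in that case~\cite{ZKL,Ahmad}. The extended version~\cite{DaiLong} asks
which other RMAB problems have this finite-option structure and admit similar
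results.

For general chains and $K=1$, Ortner \emph{et al.}~\cite{Ortner} obtain regret
$\tilde O(\sqrt n)$. Tekin and Liu~\cite{TekinLiu} obtain near-logarithmic
regret under further assumptions on the optimal policy. Barak \emph{et
al.}~\cite{Barak} obtain logarithmic regret relative to the myopic policy,
assuming a uniform gap. In structured problems, Graves and Lai~\cite{GravesLai}
show that regret can be $o(\log n)$ when optimal play rules out all better
models, and Lattimore and Munos~\cite{LM} obtain bounded regret for finitely
many arms under a condition of this kind. To use that principle in an RMAB, one
must find out what an unknown optimal policy reveals. One must also cope with
infinitely many states and no uniform gap.

Our main result is that for identical arms, with any finite state space and any
$N$ and $K$, a single policy has bounded regret for almost every transition
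matrix. Nothing is assumed about the optimal policy, about gaps or about
identifiability, and the player is given no bound on the mixing time. On every
positive matrix, including those in the exceptional null set, the policy attains
the maximum average reward.

We then drop the assumption of identical arms, for two-state channels that are
known to be positively correlated and $K=1$. Up to a null set, bounded regret is
compatible with polynomially sublinear regret on all instances exactly when
removing any one channel would lower the optimal throughput. The logarithmic
cost of Lai and Robbins~\cite{LaiRobbins} is thus due here to the channels that
the model-aware player does not need.

\section{An Approach without Finite-Option Structure}

As in~\cite{Dai}, we run a meta-policy over a list of options. Our list is
countable, and each option is a family of policies that keep returning to one
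fixed state. Within an option we play the policy that is best for the current
estimate, following the certainty equivalence principle of Mandl~\cite{Mandl}.
There are two difficulties.

The first is the closed-loop identification problem~\cite{BV}. An arm last seen
in state $s$ and sensed $\tau$ slots later yields a sample from row $s$ of
$P^\tau$, and the policy decides which pairs $(s,\tau)$ occur. Seeing every
state is not enough. For example, the two-state chains with
$(p_{01},p_{11})=(0.9,0.1)$ and $(0.9,0.8)$ agree on row $0$ of $P$ and on row
$1$ of $P^2$, and this ambiguity persists on an open set. Likewise, if all lags
are even, the signs of the eigenvalues are invisible. We prove that for a
generic matrix these are the only two obstructions. We then prove that with
identical arms some optimal policy avoids both.

The second difficulty is that an estimate from $m$ samples has squared error of
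order $1/m$. Even a loss that is quadratic in the error therefore sums to
$\log n$. We instead account for each decision separately. If a wrong decision
would be right for a parameter at distance $\eta$, it is adopted about
$\eta^{-2}$ times, and by convexity it typically costs only about $\eta^2$ each
time. A maximal inequality shows that these contributions are summable for
almost every parameter.

\section{A Multi-State Spectrum Access Problem}

There are $N$ channels with a finite state space $S$, where $M=|S|\ge2$, and a
known non-constant reward function $r:S\to[0,1]$. Channel $i$ is a Markov chain
with matrix $P_i$. The channels are independent and unaffected by the user, and
their initial states are arbitrary but fixed. In each slot the user senses $K$
channels, $1\le K<N$, and collects $r(s)$ for each state $s$ that it sees. We
call the $K$ observed states the \emph{outcome} of the slot. (If $r$ is constant
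or $K=N$, all policies are optimal.)

The parameter $\theta=(P_1,\dots,P_N)$ is known to lie in a set $\Theta$, which
is one of the following.
\begin{itemize}
\item $\Tid$: all $P_i$ equal one matrix $P$, which may be any stochastic matrix
with positive entries.
\item $\Theta_+$: $S=\{0,1\}$, $r(s)=s$, $K=1$, and each channel has its own
parameters $0<p^i_{01}<p^i_{11}<1$.
\end{itemize}
Through the off-diagonal entries, each is a bounded open subset of some
$\mathbb R^d$. ``Almost every'' refers to Lebesgue measure on that set.

Let $V_\theta(n)$ be the largest expected reward in $n$ slots of a policy that
knows $\theta$, $n$ and the initial states, but sees only the channels that it
senses. The regret of a policy that earns $Y_t$ in slot $t$ is
\begin{equation}
R_\theta(n)=V_\theta(n)-E_\theta\sum_{t=1}^nY_t .
\end{equation}

An \emph{information state} on a set $I$ of channels is a list
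$x=(s_i,\tau_i)_{i\in I}$ of last observed states and their ages $\tau_i\ge1$.
Sensing channel $i$ yields a sample from $P_i^{\tau_i}(s_i,\cdot)$. We say that
the channel is sensed \emph{after state $s_i$ at lag $\tau_i$}. For $|I|\ge K$,
let $g_I(\theta)$ be the optimal long-run average reward using only channels in
$I$, and let $g^*(\theta)$ be its value when all are allowed. Channel $i$ is
\emph{redundant} if $g_{\{1,\dots,N\}\setminus\{i\}}(\theta)=g^*(\theta)$.

\section{Sensing Unknown Multi-State Channels}

A \emph{script} is a nonempty sequence $w=(a_1,y_1,\dots,a_\ell,y_\ell)$, where
$a_t$ is a set of $K$ channels and $y_t$ is an outcome for them. To run it, the
user senses $a_1,a_2,\dots$ and breaks off after the first slot $t$ whose
outcome differs from $y_t$. If no outcome differs, the script \emph{completes}.
Let $I(w)$ be the set of channels in $w$. Let $z(w)$ be the information state on
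$I(w)$ after completion, which does not depend on the earlier history.

An \emph{option} is a pair $H=(w_0,L)$, where $w_0$ is a script of length at
most $L$. Let $W_H$ be the finite set of scripts $w$ of length at most $L$ with
$I(w)=I(w_0)$ and $z(w)=z(w_0)$. A \emph{cycle} of $H$ starts in state $z(w_0)$
by running $w_0$. Whenever a script is broken off, another is chosen from $W_H$.
The cycle ends at the first completion, and so ends in state $z(w_0)$.

A \emph{rule} $\sigma$ makes these choices from the history of the cycle. Its
gain $g(\sigma,\theta)$ is the expected reward of a cycle divided by its
expected length. Let
\[
g_H(\theta)=\sup_\sigma g(\sigma,\theta)\le g^*(\theta).
\]
The supremum is attained by the dynamic programming rule $\sigma_{H,\theta}$,
which is written out in the proof of Lemma~\ref{lem:ce}. We call $H$
\emph{optimal} for $\theta$ if $g_H(\theta)=g^*(\theta)$.

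The \emph{record} of a cycle is the sequence of outcomes seen in its initial run
of $w_0$. It takes at most $LM^K$ values. Whatever rules are used, the records
of successive cycles are i.i.d. Their law $\Phi_H(\theta)$ is a vector of
polynomials in $\theta$.

We call a set $D$ of pairs $(s,\tau)$ \emph{rich} if
\begin{itemize}
\item[(R1)] every state $s\in S$ occurs in $D$;
\item[(R2)] some state occurs with two different lags;
\item[(R3)] the greatest common divisor of the lags in $D$ is $1$.
\end{itemize}
Consider a complete run of $w_0$ from $z(w_0)$. For $\Tid$, the option is
\emph{admissible} if the pairs (state, lag) at which this run senses form a rich
set. For $\Theta_+$, it is admissible if this run senses each of the $N$
channels both after state $0$ and after state $1$. Neither condition involves
$\theta$. We list the admissible options in order of nondecreasing $L$.

Algorithm~\ref{alg} gives each option a trial. After $m$ cycles of a trial of
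$H$, it has an estimate $\hat\theta_m$ and a confidence set $\mathcal C_m$.
After an initial stretch, the trial goes on for as long as every
$\theta'\in\mathcal C_m$ satisfies
\begin{align}
g(\sigma_{H,\hat\theta_m},\theta')&\ge g^*(\theta')-m^{-1/3},\label{T1}\\
g_{H'}(\theta')&<g^*(\theta')-m^{-1/3}
\quad\text{for every $H'$ listed before $H$.}\label{T2}
\end{align}
A trial may last forever.

\begin{algorithm}[ht]
\caption{Meta-Policy for Unknown Multi-State Channels}\label{alg}
\begin{algorithmic}[1]
\State Sense every channel at least once, using at most $N$ slots
\For{rounds $k=1,2,\dots$}
 \For{each admissible option $H=(w_0,L)$ with $L\le k$, in order}\Comment{Trial}
  \State Run $w_0$ repeatedly until it completes; set $m=0$ and pick any
  $\hat\theta_0\in\Theta$
  \Repeat
   \State Play one cycle with rule $\sigma_{H,\hat\theta_m}$; set $m=m+1$
   \State Let $\hat y_m$ be the empirical law of the $m$ records of this trial
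   \State Choose $\hat\theta_m\in\Theta$ minimizing
   $\|\Phi_H(\cdot)-\hat y_m\|_\infty$ to within $1/m$
   \State $\mathcal C_m=\{\theta'\in\Theta:
   \|\Phi_H(\theta')-\hat y_m\|_\infty\le m^{-2/5}\}$
  \Until{$m\ge2^k$ and some $\theta'\in\mathcal C_m$ violates (\ref{T1}) or
  (\ref{T2})}
 \EndFor
 \State Set $n_k=2^{k^2}$; sense each channel for $\lceil n_k^{2/3}\rceil$
 consecutive slots\Comment{Fallback}
 \State Choose $\tilde\theta\in\Theta$ closest, to within $1/n_k$, to the
 transition frequencies in those slots
 \State Play the greedy policy for $\tilde\theta$ (Lemma~\ref{lem:acoe}) for
 $n_k$ slots
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

Our main result concerns identical channels.

\begin{theorem}\label{thm:id}
Let $\Theta=\Tid$, with any $N$, $K$, $S$ and $r$ as in Section 3.
Algorithm~\ref{alg} satisfies
\begin{itemize}
\item[(a)] $\sup_nR_\theta(n)<\infty$ for almost every $\theta\in\Theta$;
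\item[(b)] $R_\theta(n)\le n^{2/3+o(1)}$ as $n\to\infty$, for every
$\theta\in\Theta$.
\end{itemize}
\end{theorem}

For non-identical channels there are two regimes.

\begin{theorem}\label{thm:plus}
Let $\Theta=\Theta_+$, and let $\Theta^\circ$ be the set of parameters at which
no channel is redundant. This set is open and contains every parameter in
$\Theta_+$ whose channels are identical.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} has bounded regret for almost every
$\theta\in\Theta^\circ$, and regret at most $n^{2/3+o(1)}$ for every
$\theta\in\Theta_+$.
\item[(b)] Let $\alpha<1$. A policy with $R_\theta(n)=O(n^\alpha)$ for every
$\theta\in\Theta_+$ has $\liminf_nR_\theta(n)/\ln n>0$ for almost every
$\theta\in\Theta_+\setminus\Theta^\circ$.
\end{itemize}
\end{theorem}

The proofs are in the appendix and rest on four lemmas. The first is a standard
fact about the Bayesian problem; compare~\cite{Platzman,TekinLiu}.

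\begin{lemma}\label{lem:acoe}
For each $\theta$ and $I$ with $|I|\ge K$, there is a function $h$ on the
information states on $I$ with $|h|\le C$ and
\begin{equation}\label{acoe}
g_I(\theta)+h(x)=\max_aE_\theta\big[Y_t+h(x_{t+1})\mid x_t=x,\ a_t=a\big].
\end{equation}
From any initial law, the optimal $n$-slot reward using $I$ is within $C$ of
$ng_I(\theta)$. Moreover $|g_I(\theta)-g_I(\theta')|\le C|\theta-\theta'|$. The
\emph{greedy policy} for $\theta'$, which attains the maximum in the equation
for $\theta'$, earns at least $ng_I(\theta)-C(1+n|\theta-\theta'|)$ under
$\theta$. Here $C$ depends only on $N$, $M$ and a lower bound on the entries of
the matrices.
\end{lemma}

The next two lemmas show that optimal play can reveal the model.

\begin{lemma}\label{lem:option}
Suppose that $\Theta=\Tid$ and $P$ is invertible, or that $\Theta=\Theta_+$ and
$\theta\in\Theta^\circ$. Then some admissible option is optimal for $\theta$.
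\end{lemma}

Call a stochastic matrix \emph{generic} if its off-diagonal entries are
algebraically independent over $\mathbb Q$. Almost every stochastic matrix is
generic, and generic matrices are invertible.

\begin{lemma}\label{lem:ident}
(a) Let $P$ be generic and let $D$ be rich. If a stochastic matrix $Q$ satisfies
$Q^\tau(s,\cdot)=P^\tau(s,\cdot)$ for all $(s,\tau)\in D$, then $Q=P$.

(b) In either parameter set, for almost every $\theta$ and every admissible $H$,
there is $C$ such that
$|\theta'-\theta|\le C\|\Phi_H(\theta')-\Phi_H(\theta)\|_\infty$ for all
$\theta'\in\Theta$.
\end{lemma}

The last lemma bounds the total loss from estimation within an option.

\begin{lemma}\label{lem:ce}
For every option $H$ and almost every $\theta$, the following holds. Suppose
that discrete random points $\hat\theta_m\in\Theta$ satisfy
$\Pr(|\hat\theta_m-\theta|\ge\eta)\le Ce^{-cm\eta^2}$ for some $C,c>0$ and all
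$m\ge1$, $\eta>0$. Then
\[
\sum_{m\ge1}E\big[g_H(\theta)-g(\sigma_{H,\hat\theta_m},\theta)\big]<\infty .
\]
\end{lemma}

\textbf{Remark:} The bound in Theorem~\ref{thm:id}(a) depends on $P$ and may be
very large. The algorithm solves Bayesian problems as a subroutine and is not
meant to be efficient. For a prescribed matrix, or a null family such as the
reversible chains with $M\ge3$, the theorem guarantees only (b). In particular
it does not subsume the bound of~\cite{Dai}, which is stated with no exceptional
set. We do not prove an upper bound matching Theorem~\ref{thm:plus}(b).

\section{Appendix}

Throughout, $p>0$ is a lower bound on the entries of the matrices under
consideration, and constants $C,c>0$ may change from line to line. Every entry
of $P_i^\tau$ is at least $p$. So after the first slot every outcome has
conditional probability at least $p^K$, and a script of length at most $L$
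completes with probability at least $p^{KL}$. Hence the time to the next
completion has a geometric tail and mean at most $Lp^{-KL}$, uniformly over
rules and starting states.

We also use the following fact:
\begin{equation}\label{smooth}
\text{the first and second derivatives of $P\mapsto P^\tau$ are bounded
uniformly in $\tau$.}
\end{equation}
Indeed, if $X$ has zero row sums, then $\|XP^j\|\le(1-p)^j\|X\|$ in the maximum
row-sum norm. The two derivatives in direction $X$ are
$\sum_{i+j=\tau-1}P^iXP^j$ and $2\sum_{i+j+k=\tau-2}P^iXP^jXP^k$. Their norms
are at most $\|X\|/p$ and $2\|X\|^2/p^2$.

\subsection*{Proof of Lemma \ref{lem:acoe}}

Fix a discount factor or a finite horizon, and let $V(b)$ be the optimal value
when the joint initial state has law $b$. The value of any one policy is a
linear function $\alpha\cdot b$. So $\bar V=\max_bV(b)$ is attained at a point
mass, and it bounds every coordinate of every $\alpha$.

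From a point mass the first observation is uninformative. Hence
$\bar V\le K+V(b_1)$, where $b_1$ is the law one slot later. All coordinates of
$b_1$ are at least $p^N$. The vector $\alpha$ that is optimal for $b_1$
satisfies $(\bar V\one-\alpha)\cdot b_1\le K$, so each of its coordinates is at
least $\bar V-Kp^{-N}$. Thus all values $V(b)$ lie within $Kp^{-N}$ of each
other.

Now subtract from the discounted value its value at one information state, and
let the discount factor tend to $1$ along a diagonal subsequence. This gives a
bounded solution of (\ref{acoe}). Summing (\ref{acoe}) over $n$ slots identifies
its constant as $g_I$ and gives the $n$-slot bound from information states. The
previous paragraph extends that bound to all initial laws.

By (\ref{smooth}), replacing $\theta'$ by $\theta$ changes each expectation in
the equation for $\theta'$ by at most $C|\theta-\theta'|$. Summing over $n$
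slots gives the last two claims. \qed

\subsection*{Proof of Lemma \ref{lem:option}}

\emph{Step 1: routines.} A \emph{machine} on $I$ has countably many memory
states. Each specifies an information state on $I$ and $K$ channels of $I$ to
sense. Each outcome leads to a next memory state, whose information state is the
updated one. A \emph{routine} is a machine with a base state $\xi_0$ such that
every state is reachable from $\xi_0$, and $\xi_0$ is reachable from every state
by a nonempty outcome sequence of uniformly bounded length.

The memory of a routine is an irreducible positive recurrent chain, so the
routine has a well-defined gain. We call it optimal if that gain is $g^*$. Every
loop at $\xi_0$ senses every channel of $I$, since otherwise some age would
increase.

A machine contains a routine whenever some finite set $F$ of states is reachable
from every state by a nonempty sequence of uniformly bounded length. To see
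this, let $F(\xi)$ be the set of elements of $F$ reachable from $\xi$ by
nonempty sequences. Choose $\xi$ with $F(\xi)$ minimal, and take
$\xi_0\in F(\xi)$. Every $\xi'$ reachable from $\xi_0$ has
$F(\xi')=F(\xi)\ni\xi_0$. Since $F$ is finite, these states form a routine.

\emph{Step 2: every positive parameter has an optimal routine.} Let $I$ be
minimal with $g_I=g^*$, and regard the greedy policy on $I$ as a machine. There
is $\ell$ such that, from every state and for every $i\in I$, some outcome
sequence makes it sense $i$ within $\ell$ slots. This is clear if $|I|=K$.
Otherwise its failure would give
$\ell g^*-C\le\ell g_{I\setminus\{i\}}+C$ by Lemma~\ref{lem:acoe}, which is
false for large $\ell$.

So $i$ goes unsensed for $j\ell$ slots with probability at most
$(1-p^{K\ell})^j$. Fix $j$ so that this is less than $1/N$. Then from every
state, some sequence of length $j\ell$ leads to the finite set of states with
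all ages at most $j\ell$. By Step 1 the machine contains a routine, and by
(\ref{acoe}) its gain is $g^*$.

\emph{Step 3: from routines to options.} Take an optimal routine and finitely
many of its memory states. By concatenating loops we obtain one loop at $\xi_0$
through all of them, which we regard as a script $w_0$. From any memory state, a
shortest path to $\xi_0$ followed by $w_0$ is a script in $W_H$, where
$H=(w_0,L)$ and $L$ is large enough. The rule that always chooses this script
reproduces the routine, so $H$ is optimal.

A routine senses each channel of $I$ after each state, because any state can be
observed and the channel can then be sensed again. For
$\theta\in\Theta^\circ$ an optimal routine uses all $N$ channels, so we can make
$H$ admissible. This proves the lemma for $\Theta_+$.

For $\Tid$ the same observation gives (R1). A rich set has a finite rich subset,
so it remains to find an optimal routine whose pairs (state, lag) satisfy (R2)
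and (R3). We write $g^*(P)$ for the optimal gain of $N$ channels with matrix
$P$, and $\bar r$ for the stationary mean of $r$.

\emph{Step 4: every optimal routine satisfies (R2).} First we check that
\begin{equation}\label{adapt}
g^*(P)>K\bar r .
\end{equation}
Since $P$ is invertible, $Pr$ is non-constant, and its stationary mean is
$\bar r$. Sense channels $1,\dots,K$ in odd slots. Do the same in even slots,
but replace channel $1$ by channel $K+1$ if the state $s$ just seen on channel
$1$ has $(Pr)(s)<\bar r$. By independence, this policy has gain greater than
$K\bar r$.

Suppose that in some routine each state $s$ occurs with only one lag $\tau_s$.
From every memory state, each channel can still be sensed. So a channel last
seen in $s$ is sensed exactly when its age reaches $\tau_s$. If all observations
from some slot on equal $s$, then eventually each channel of $I$ is sensed once
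every $\tau_s$ slots. Hence $\tau_s=|I|/K$ for every $s$. The schedule therefore
does not depend on the outcomes, and the gain is $K\bar r$. By (\ref{adapt}) the
routine is not optimal.

\emph{Step 5: some optimal routine satisfies (R3).} We first note that if all
lags of a routine are multiples of $\gamma$, then its gain under a positive
matrix $Q$ is at most $g^*(Q^\gamma)$. Indeed, starting from $\xi_0$, each
channel is sensed only in one fixed residue class of slots modulo $\gamma$. This
splits the channels into $\gamma$ independent groups. In the slots of one class
the routine is a randomized policy for channels with matrix $Q^\gamma$, where
the other groups supply the randomization.

Now $g^*(P^\kappa)\le K\max_s(P^\kappa r)(s)$, which tends to $K\bar r$. By
(\ref{adapt}) there is a largest $\kappa\ge1$ with $g^*(P^\kappa)\ge g^*(P)$.
Let $\pi$ be an optimal routine for $P^\kappa$, on a set $I$. By the previous
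paragraph and the maximality of $\kappa$, its lags have greatest common divisor
$1$.

Run $\kappa$ copies of $\pi$ on the \emph{same} channels $I$. Copy $j$ acts in
the slots congruent to $j$ modulo $\kappa$, and uses only its own observations.
This is a machine whose memory consists of the current residue and the memory
states of the copies. These determine the most recent observation of each
channel, and its age. By choosing outcomes we can bring every copy onto a fixed
loop of $\pi$ in bounded time and keep it there. By Step 1 the machine contains
a routine $\pi'$.

Each copy sees independent chains with matrix $P^\kappa$. Once it has sensed
every channel of $I$, its memory evolves as that of $\pi$ under $P^\kappa$. So
$\pi'$ has gain $g^*(P^\kappa)\ge g^*(P)$, and is optimal for $P$.

Let $\gamma$ be the greatest common divisor of the lags of $\pi'$. Along any
outcome sequence, $\gamma$ divides the time between any two sensings of the same
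channel. For each lag $\tau$ of $\pi$, one copy can be driven to sense a channel
at two times $\kappa\tau$ apart. Hence $\gamma$ divides $\kappa$. If
$\kappa\ge2$, copies $0$ and $1$ can both be driven to sense the same channel,
so $\gamma$ also divides a number congruent to $1$ modulo $\kappa$. Thus
$\gamma=1$. \qed

\subsection*{Proof of Lemma \ref{lem:ident}}

Part (a) is proved by differentiating the equations, in the spirit of
tangent-space proofs of generic identifiability such as~\cite{CO}. Put
$d=M(M-1)$, and let $\delta_s$ be the unit row vector at $s$. By (R1) and (R2),
$D$ contains a set $D_0$ of $M+1$ pairs: one pair $(s,\tau_s)$ for each state,
and a pair $(s_0,b)$ with $b\ne a:=\tau_{s_0}$.

\emph{Step 1: the spectrum of a generic matrix.} Consider the discriminant of
the characteristic polynomial of $P$, and the determinant with rows
$\delta_{s_0}P^j$, $0\le j<M$. Both are polynomials over $\mathbb Q$ in the
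off-diagonal entries. Both are nonzero at a cyclic permutation matrix, and hence
at every generic matrix. So $P$ has distinct eigenvalues
$\lambda_1=1,\lambda_2,\dots,\lambda_M$, and no right eigenvector vanishes at
$s_0$.

Let $v_1=\one,v_2,\dots,v_M$ be the right eigenvectors with $v_j(s_0)=1$, and
let $u_1,\dots,u_M$ be the dual basis of left eigenvectors. The matrix $P$ is a
rational function over $\mathbb Q$ of the $d$ numbers
\begin{equation}\label{indep}
\lambda_j,\quad v_j(s)\qquad(j\ge2,\ s\ne s_0).
\end{equation}
These numbers are therefore algebraically independent.

\emph{Step 2: $Q$ is generic.} The polynomial map
\begin{equation}\label{square}
P\longmapsto\big(P^{\tau_s}(s,s')\big)_{s\ne s'}
\end{equation}
from $\mathbb R^d$ to itself has Jacobian determinant
$\prod_s\tau_s^{M-1}\neq0$ at the identity matrix. So its components are
algebraically independent polynomials, and their values at the generic $P$ are
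algebraically independent numbers. These $d$ numbers lie in both of the fields
$\mathbb Q(P)$ and $\mathbb Q(Q)$. Hence $Q$ is generic, and the two fields have
the same algebraic closure $\mathbb F\subset\mathbb C$.

In characteristic zero, a derivation can be prescribed freely on a transcendence
basis. So for every matrix $X$ over $\mathbb F$ with zero row sums, there is a
derivation $\partial$ of $\mathbb F$ with $\partial P=X$.

\emph{Step 3: the eigenvectors of $Q$.} Let $Qf=\mu f$, with $\mu\ne1$ and
$0\ne f\in\mathbb F^S$. By hypothesis,
\begin{equation}\label{pencil}
\delta_s(P^\tau-\mu^\tau)f=0\qquad\text{for all }(s,\tau)\in D .
\end{equation}
The $M+1$ row vectors $\delta_s(P^\tau-\mu^\tau)$, $(s,\tau)\in D_0$, thus lie
in a space of dimension $M-1$. The linear relations among them form a space of
dimension at least $2$. So there are $c_{s\tau}\in\mathbb F$, not all zero, with
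\[
\sum_{D_0}c_{s\tau}\,\delta_s(P^\tau-\mu^\tau)=0
\qquad\text{and}\qquad
\sum_{D_0}c_{s\tau}\,\tau\mu^{\tau-1}f(s)=0 .
\]
Apply a derivation to (\ref{pencil}), and then sum with these coefficients. The
terms in $\partial f$ and $\partial\mu$ vanish, leaving
$\sum c_{s\tau}\delta_s\,\partial(P^\tau)f=0$.

Take $\partial P=\zeta u_j$, where $j\ge2$ and $\zeta$ is any column vector over
$\mathbb F$. This is allowed because $u_j\one=0$. We obtain
\[
(u_jf)\sum_{D_0}c_{s\tau}\,\delta_s\sum_{i<\tau}\lambda_j^{\tau-1-i}P^i\,\zeta=0 .
\]
Let $\zeta$ run over the columns of $P-\lambda_j$. The inner sum telescopes, and
\begin{equation}\label{relation}
\sum_{D_0}c_{s\tau}\,\delta_s(P^\tau-\lambda_j^\tau)=0
\qquad\text{whenever }j\ge2\text{ and }u_jf\ne0 .
\end{equation}

Suppose that $u_jf\ne0$ and $u_kf\neq0$ for two different indices $j,k\ge2$.
Subtracting the two relations gives
$\sum c_{s\tau}(\lambda_j^\tau-\lambda_k^\tau)\delta_s=0$. Each $s\ne s_0$
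occurs once in $D_0$, so $c_{s\tau}=0$ for these states. Multiplying
(\ref{relation}) by $\one$ then gives
\[
c_{s_0a}(1-\lambda^a)+c_{s_0b}(1-\lambda^b)=0
\qquad\text{for }\lambda=\lambda_j\text{ and }\lambda=\lambda_k .
\]
The two coefficients are not both zero, so
$(1-\lambda_j^a)(1-\lambda_k^b)=(1-\lambda_j^b)(1-\lambda_k^a)$. As $a\ne b$,
this contradicts the independence of (\ref{indep}).

Since $\mu\neq1$, $f$ is not a multiple of $\one$. So exactly one $j\ge2$ has
$u_jf\neq0$, and after scaling $f=v_j+t\one$ for some $t$.

\emph{Step 4: conclusion of (a).} Write $v=v_j$ and $\lambda=\lambda_j$.
Equation (\ref{pencil}) becomes
\begin{equation}\label{scalar}
(1-\lambda^\tau)\,v(s)=(1-\mu^\tau)\,(v(s)+t)
\qquad\text{for all }(s,\tau)\in D .
\end{equation}
The left side is nonzero, so $\mu^\tau\ne1$. The pairs $(s_0,a)$ and $(s_0,b)$
give
\[
(1-\lambda^a)(1-\mu^b)=(1-\lambda^b)(1-\mu^a),\qquad
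1+t=\frac{1-\lambda^a}{1-\mu^a}.
\]
Hence $\mu$ and $t$ are algebraic over $\mathbb Q(\lambda)$.

For a pair with $s\ne s_0$, equation (\ref{scalar}) reads
$(\mu^\tau-\lambda^\tau)v(s)=(1-\mu^\tau)t$. Here $v(s)$ is transcendental over
$\mathbb Q(\lambda)$. So both sides vanish, and $t=0$. Now (\ref{scalar}) gives
$(\mu/\lambda)^\tau=1$ for every lag in $D$, and (R3) gives $\mu=\lambda$. Thus
$Qf=Pf$. Being generic, $Q$ has an eigenbasis consisting of $\one$ and such
vectors $f$. Hence $Q=P$.

\emph{Step 5: proof of (b).} Let all the matrices in $\theta$ be generic. The
law of the record determines the rows that a complete run of $w_0$ samples. They
are the marginals of the conditional law of each outcome, given that the earlier
outcomes followed the script. So these rows are smooth functions of $\Phi_H$
near $\Phi_H(\theta)$. The Jacobian of (\ref{square}) is nonzero at generic
matrices, so the derivative of $\Phi_H$ at $\theta$ is injective. This proves
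the inequality for $\theta'$ near $\theta$.

By compactness, it remains to show that no other $\theta'$ in the closure of
$\Theta$ gives the same rows. For $\Tid$ this is (a). For $\Theta_+$, consider
one channel, and put $\lambda=1-p_{01}-p_{10}\in[0,1]$. For some lags $a,b$ the
rows determine the positive numbers
\[
P^a(0,1)=p_{01}\sum_{i<a}\lambda^i,\qquad
P^b(1,0)=p_{10}\sum_{i<b}\lambda^i .
\]
Hence $\lambda<1$ and $P^a(0,1)/(1-\lambda^a)+P^b(1,0)/(1-\lambda^b)=1$. With
the numerators fixed, the left side is strictly increasing on $[0,1)$. This
determines $\lambda$, and then $p_{01}$ and $p_{10}$. \qed

\subsection*{Proof of Lemma \ref{lem:ce}}

\emph{Step 1: two convex functions that touch.} Let $f_1\ge f_2$ be convex and
$\Lambda$-Lipschitz on a closed ball $B\subset\mathbb R^d$. Suppose that
$Z=\{u\in B:f_1(u)=f_2(u)\}$ is nonempty. We claim that for all $t>0$,
\begin{equation}\label{weak}
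\operatorname{vol}\{u\in B:\ f_1(u)-f_2(u)>t\,\dist(u,Z)^2\}\le C_B\Lambda/t .
\end{equation}
The argument is a quantitative form of the second-order estimate in Alexandrov's
theorem~\cite{EG}.

Extend each $f_i$ to $\mathbb R^d$ by
$u\mapsto\min_{v\in B}(f_i(v)+\Lambda|u-v|)$. This preserves convexity, the
Lipschitz constant and the order. The distributional Laplacian $\nu$ of $f_1$ is
a nonnegative measure, with mass $O(\Lambda)$ on any fixed bounded set. Let
\[
\mathcal M(u)=\sup\{\nu(B(u,s))/s^d:\ 0<s\le4\operatorname{diam}B\}.
\]
The Hardy--Littlewood maximal inequality gives
$\operatorname{vol}\{u\in B:\mathcal M(u)>t\}\le C_B\Lambda/t$.

Fix $u\in B$. Subtract from $f_1$ a supporting affine function at $u$, to get a
convex $\phi\ge0$ with $\phi(u)=0$. By Green's formula, the mean of $\phi$ on
the sphere of radius $\varrho\le4\operatorname{diam}B$ about $u$ is
\[
c_d\int_0^\varrho\nu(B(u,s))s^{1-d}\,ds\le C\mathcal M(u)\varrho^2 .
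\]
Let $v\in Z$, and put $v'=2v-u$ and $\varrho=|v'-u|$. By convexity, $\phi(v')$
is at most the mean of $\phi$ on $B(v',\varrho)$. That is at most $2^d$ times
its mean on $B(u,2\varrho)$. Also
$f_2(u)\ge2f_2(v)-f_2(v')\ge2f_1(v)-f_1(v')$. Therefore
\[
f_1(u)-f_2(u)\le\phi(u)-2\phi(v)+\phi(v')\le\phi(v')
\le C\mathcal M(u)|u-v|^2,
\]
which proves (\ref{weak}).

\emph{Step 2: the gaps of an option.} Suppose that a script must be chosen in
information state $x$. For a way $\sigma$ of choosing this and later scripts,
let $A_x^\sigma(\theta)$ and $T_x^\sigma(\theta)$ be the expected reward and
time up to the next completion. Let $A^\sigma$ and $T^\sigma$ be the same
quantities for a whole cycle. For $w\in W_H$ define
\[
U_{x,w}=\sup_{\sigma\text{ starting with }w}\big(A_x^\sigma-g_HT_x^\sigma\big),
\qquad
\Delta_{x,w}=\max_{w'}U_{x,w'}-U_{x,w}.
\]
By the definition of $g_H$, we have $\sup_\sigma(A^\sigma-g_HT^\sigma)=0$. The
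functions $U_{x,w}$ are bounded in $x$, and a cycle has a geometric tail. So
summing the dynamic programming equation along a cycle gives, for every rule,
\begin{equation}\label{gapsum}
T^\sigma(\theta)\big(g_H(\theta)-g(\sigma,\theta)\big)
=E_\theta^\sigma\sum_{\text{choices }(x,w)\text{ in the cycle}}
\Delta_{x,w}(\theta).
\end{equation}
The rule $\sigma_{H,\theta}$ chooses at $x$ the first $w$, in a fixed order,
with $\Delta_{x,w}(\theta)=0$. By (\ref{gapsum}) its gain under $\theta$ is
$g_H(\theta)$.

\emph{Step 3: the gaps are differences of convex functions.} Fix a closed ball
$B\subset\Theta$. It suffices to prove the lemma for almost every $\theta$ in
its interior.

The probability of an outcome sequence of length $\ell$ is a product of $K\ell$
entries of matrix powers, each at least $p$. By (\ref{smooth}), its first two
derivatives are at most $C\ell^2$ times the probability itself. Sum over the
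sequences that end at the next completion, and use the geometric tail. It
follows that $A_x^\sigma$, $T_x^\sigma$ and
$g(\sigma,\cdot)=A^\sigma/T^\sigma$ are bounded in $C^2(B)$, uniformly in $x$
and $\sigma$. In particular,
\begin{equation}\label{lip}
\text{the functions $g(\sigma,\cdot)$ and $g_H$ have a common Lipschitz constant
on $B$.}
\end{equation}

With $\bar T=Lp^{-KL}\ge T_x^\sigma$, we have
\[
U_{x,w}+\bar Tg_H=\sup_{\sigma\text{ starting with }w}\ \sup_{\sigma'}
\big[A_x^\sigma+(\bar T-T_x^\sigma)\,g(\sigma',\cdot)\big].
\]
This is a supremum of functions that are uniformly bounded in $C^2(B)$. After
adding $C|\theta|^2$ it is convex and Lipschitz, with constants independent of
$x$ and $w$. The same then holds for its maximum over $w$. So
$\Delta_{x,w}=f_1-f_2$ as in Step 1, with $\Lambda$ independent of $x$ and $w$.

\emph{Step 4: summation.} Let $Z_{x,w}$ be the zero set of $\Delta_{x,w}$ in
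$B$, and put
\[
\Gamma_{x,w}(\theta)=\Delta_{x,w}(\theta)/\dist(\theta,Z_{x,w})^2 .
\]
We take this to be $0$ if $Z_{x,w}$ is empty or contains $\theta$.

Let $|x|$ be the largest age in $x$. A cycle needs at least $|x|-L$ slots to
reach $x$. So the expected number of choices at $x$ in a cycle is at most
$C\rho^{|x|}$, for some $\rho<1$ that is the same for all rules and all
$\theta\in B$.

By (\ref{weak}), the set where $\Gamma_{x,w}>\rho^{-|x|/2}$ has volume at most
$C\rho^{|x|/2}$. The number of pairs $(x,w)$ with $|x|=j$ is at most polynomial
in $j$. By the Borel--Cantelli lemma, almost every $\theta\in B$ lies in only
finitely many of these sets. Each $\Gamma_{x,w}(\theta)$ is finite, so
\begin{equation}\label{series}
\sum_{x,w}\rho^{|x|}\,\Gamma_{x,w}(\theta)<\infty
\qquad\text{for almost every }\theta\in B .
\end{equation}

Fix such a $\theta$ in the interior of $B$. The hypothesis on the estimates
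gives $\sum_m\Pr(|\hat\theta_m-\theta|\ge\eta)\le C/\eta^2$ for all $\eta>0$. So
the terms with $\hat\theta_m\notin B$ have a finite total. If
$\hat\theta_m\in B$, then $\sigma_{H,\hat\theta_m}$ chooses $w$ at $x$ only when
$\hat\theta_m\in Z_{x,w}$. By (\ref{gapsum}) and $T^\sigma\ge1$, the remaining
terms total at most
\[
C\sum_{x,w}\rho^{|x|}\Delta_{x,w}(\theta)\sum_m\Pr(\hat\theta_m\in Z_{x,w})
\le C\sum_{x,w}\rho^{|x|}\,\Gamma_{x,w}(\theta).
\]
This is finite by (\ref{series}). \qed

\subsection*{Proof of Theorem \ref{thm:id} and Theorem \ref{thm:plus}(a)}

Fix $\theta$. Constants may now depend on $\theta$, but not on $k$, $m$, $n$ or
the option on trial. All statements about a trial are conditional on the history
at its start.

\emph{Costs.} Take $h$ from (\ref{acoe}) for the set of all channels. After the
initialization, define the \emph{cost} of slot $t$ as
\[
g^*(\theta)+h(x_t)-E_\theta[Y_t+h(x_{t+1})\mid x_t,a_t]\in[0,C].
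\]
Consider an interval between stopping times that has finite expected length. By
optional stopping, its expected cost is within $C$ of the expectation of
$g^*(\theta)\cdot\text{length}-\text{reward}$. By Lemma~\ref{lem:acoe},
$R_\theta(n)$ is therefore at most $C$ plus the expected cost of the first $n$
slots. Costs are nonnegative, so we may bound each trial and each fallback
separately.

In a trial of $H$, let $\chi_m$ be the indicator that cycle $m+1$ is played. Up
to the end of cycle $n$, the expected cost of the trial is at most
\begin{equation}\label{trial}
Lp^{-KL}\Big(C+\sum_{m<n}
E\big[\chi_m\,\big(g^*(\theta)-g(\sigma_{H,\hat\theta_m},\theta)\big)\big]\Big).
\end{equation}
Round $k$ has at most $C^k$ trials, and each has $Lp^{-KL}\le C^k$. We define
$\mathcal C_m$ and $\hat\theta_m$ for all $m$ by continuing the i.i.d.\ sequence
of records. Hoeffding's inequality gives
\begin{equation}\label{conf}
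\Pr(\theta\notin\mathcal C_m)\le2LM^Ke^{-2m^{1/5}} .
\end{equation}

\emph{The bound for every $\theta$.} If $m\ge2^k$, $\chi_m=1$ and
$\theta\in\mathcal C_m$, then (\ref{T1}) bounds the loss in (\ref{trial}) by
$m^{-1/3}$. By (\ref{conf}), the trials of round $k$ therefore cost at most
$C^kn^{2/3}$ in expectation during the first $n$ slots.

In the fallback, each state is visited in at least a fraction $p/2$ of the
sampling slots of each channel, except with exponentially small probability. The
centered transition counts are martingales with bounded increments. Hence
$E|\tilde\theta-\theta|\le Cn_k^{-1/3}$. Use Lemma~\ref{lem:acoe} when
$\tilde\theta$ is in a small fixed ball about $\theta$, and the trivial bound
otherwise. The expected cost of the fallback is then at most $Cn_k^{2/3}$.

If round $k$ begins by slot $n$, then $2^{(k-1)^2}\le n$. So
$k\le1+\sqrt{\log_2n}$ and $n_k\le4^kn$. Summing over these rounds gives
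$R_\theta(n)\le n^{2/3}e^{O(\sqrt{\ln n})}$.

\emph{Bounded regret.} There are countably many options. So for almost every
$\theta\in\Tid$, and for almost every $\theta\in\Theta^\circ$, the conclusions
of Lemmas~\ref{lem:option}, \ref{lem:ident}(b) and~\ref{lem:ce} all hold. Fix
such a $\theta$, and let $H^*$ be the first optimal option in the list. Choose
$m_0$ so that $g^*(\theta)-g_H(\theta)>m_0^{-1/3}$ for each of the finitely many
$H$ listed before $H^*$.

A trial of $H\ne H^*$ cannot continue past a cycle $m\ge\max(2^k,m_0)$ at which
$\theta\in\mathcal C_m$. Indeed, $\theta$ itself violates (\ref{T1}) if $H$
comes before $H^*$, and it violates (\ref{T2}) if $H$ comes after $H^*$. By
(\ref{conf}), the expected number of cycles is at most $2^k+m_0+Ck$. So all
these trials of round $k$ together have expected cost at most $C^k$.

In a trial of $H^*$, Lemma~\ref{lem:ident}(b) gives
\[
|\hat\theta_m-\theta|\le C\big(\|\hat y_m-\Phi_{H^*}(\theta)\|_\infty+1/m\big).
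\]
By Hoeffding's inequality the hypothesis of Lemma~\ref{lem:ce} holds. Since
$g_{H^*}(\theta)=g^*(\theta)$, the bound (\ref{trial}) shows that the whole
trial has expected cost at most $C$, even though it may last forever.

Finally, we bound the probability that this trial ends. If
$\theta\in\mathcal C_m$, then $\hat\theta_m$ and all points of $\mathcal C_m$
are within $Cm^{-2/5}$ of $\theta$. For large $m$, (\ref{lip}) and
Lemma~\ref{lem:acoe} then give, for all $\theta'\in\mathcal C_m$,
\[
g(\sigma_{H^*,\hat\theta_m},\theta')
\ge g_{H^*}(\hat\theta_m)-Cm^{-2/5}
\ge g^*(\theta')-C'm^{-2/5}.
\]
So (\ref{T1}) holds for large $m$. So does (\ref{T2}), by continuity of $g^*$
and of the finitely many earlier $g_H$. For large $k$, the trial therefore ends
only if $\theta\notin\mathcal C_m$ for some $m\ge2^k$. By (\ref{conf}) this has
probability at most $\exp(-2^{k/5})$.

Hence, for large $k$, round $k+1$ is reached with probability at most
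$\exp(-2^{k/5})$. Given that it is reached, round $k$ has expected cost at most
$C^k+C2^{k^2}$. The total expected cost over all time is therefore finite. \qed

\subsection*{Proof of the remaining parts of Theorem \ref{thm:plus}}

\emph{The set $\Theta^\circ$.} It is open because each $g_I$ is continuous. Now
let the channels be identical, with $\lambda=p_{11}-p_{01}>0$ and stationary
probability $\omega$ of state $1$. For any number of such channels, it is
optimal to stay after a $1$ and to move on in round-robin order after a
$0$~\cite{ZKL,Ahmad}. Each visit to a channel contains exactly one $0$, so the
gain is $1-1/(\text{mean visit length})$.

With $N$ channels, a visit starts with a $1$ with probability
$\omega(1-\lambda^{1+\ell})$, where $\ell$ is the total length of the previous
$N-1$ visits. It then continues for an independent geometric time. Couple the
systems with $N$ and $N-1$ channels by using the same uniform and geometric
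variables for corresponding visits. By induction, each visit in the larger
system is at least as long. It is strictly longer with probability at least
$(1-\omega)^{N-2}\omega\lambda^{N-1}(1-\lambda)$, as one sees by requiring the
previous $N-2$ visits of the smaller system to have length $1$. So the gain with
$N$ channels is strictly larger, and no channel is redundant.

\emph{Part (b).} Fix a channel $i$, and let $N_i(n)$ be the number of times that
it is sensed in $n$ slots. Let $\theta^\varepsilon$ be obtained from $\theta$ by
adding $\varepsilon>0$ to both $p^i_{01}$ and $p^i_{11}$, and suppose that
$\theta^\varepsilon\in\Theta_+$.

For a vector $b$ of probabilities of state $1$, let $J_n^\varepsilon(b)$ be the
optimal $n$-slot reward under $\theta^\varepsilon$. Let $J_n(b)$ be the optimal
$n$-slot reward under $\theta$ when each sensing of channel $i$ earns an extra
$\varepsilon$. Belief updates are increasing, so by induction $J_n^\varepsilon$
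is nondecreasing in each coordinate. A second induction gives
\[
J_n(b)\le J_n^\varepsilon(b+\varepsilon e_i)\qquad(b_i\le1-\varepsilon),
\]
where $e_i$ is the $i$th unit vector. Indeed, each action has the same immediate
reward on both sides. After each outcome, the next belief about channel $i$ is
larger on the right by at least $\varepsilon$. If channel $i$ is sensed, the
better outcome is also more likely on the right.

Suppose that channel $i$ is redundant at both $\theta$ and $\theta^\varepsilon$.
Then $g^*(\theta^\varepsilon)=g^*(\theta)$. Apply the last display from the
second slot on, together with Lemma~\ref{lem:acoe}. For every policy this gives
\begin{equation}\label{margin}
R_\theta(n)\ge\varepsilon E_\theta N_i(n)-C .
\end{equation}
On each line in the direction of this perturbation, at most one point where $i$
is redundant has no such point above it. By Fubini's theorem, (\ref{margin})
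holds with some $\varepsilon>0$ at almost every $\theta$ where $i$ is redundant.

We finish with the usual change of measure~\cite{LaiRobbins}. Let
$\theta'\in\Theta_+$ differ from $\theta$ only in channel $i$, whose new
$p_{01}$ exceeds $\max_{j\ne i}p^j_{11}$. Comparison with always sensing $i$
gives $R_{\theta'}(n)\ge cE_{\theta'}[n-N_i(n)]-C$. With (\ref{margin}) and the
assumed regret bounds, Markov's inequality yields
\[
\Pr\nolimits_\theta\big(N_i(n)>n/2\big)
+\Pr\nolimits_{\theta'}\big(N_i(n)\le n/2\big)=O(n^{\alpha-1}).
\]
By the Bretagnolle--Huber inequality~\cite[Theorem 14.2]{LS}, the left side is
at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the relative entropy
of the law of the first $n$ slots under $\theta$ with respect to that under
$\theta'$. Only observations of channel $i$ contribute to it, each by a bounded
amount, so $\mathrm{KL}\le CE_\theta N_i(n)$. Hence
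$E_\theta N_i(n)\ge c(1-\alpha)\ln n-C$, and (\ref{margin}) completes the proof.
\qed

\end{document}
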